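# On the optimal coefficient bounds in Carathéodory's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carathéodory's lemma rewrites a linear combination of $m$ vectors of rank $r$ with at most $r$ of them, without changing signs. Haeser showed that no coefficient needs to grow by a factor larger than $2^{m-1}$, and his elimination argument gives $2^{m-r}$. We study how far this can be improved. If all vectors are known and $k$ of them may be kept, $r\le k<m$, we prove that the optimal factor is
$$\min_{1\le p\le k-r+1}\ \frac1p\left\lceil\frac{pm-r+1}{k-r+1}\right\rceil .$$
The extremal examples also complete a theorem of Bogdanov and Chelnokov on large subsums. If the vectors arrive one at a time and only $r$ are stored, no deterministic method improves on $2^{m-r}$ when $r>2^{m-r}$. With storage $k$, the optimal deterministic factor is exponential in $(m-r)/(k-r+1)$ when $r$ is large enough in terms of $m-r$. In contrast, on inputs fixed in advance, a randomized method with storage $r$ attains the optimal expected factor $m-r+1$.

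**Mathematical subject classification:** 90C30, 52A20, 68W27.

**Key words:** Carathéodory's lemma, multiplier bounds, lower bounds, one-pass methods.

## 1 Introduction

A point in the convex hull of a subset of $\mathbb R^n$ is a convex combination of at most $n+1$ of its elements. This goes back to Carathéodory [3] in 1911 for compact sets, and to Steinitz [10] in general. The conic version, Carathéodory's lemma, replaces a combination
$$x=\sum_{i=1}^m\alpha_iv_i,\qquad \alpha_i\ne0, \tag{1}$$
by one that uses linearly independent vectors, with coefficients $\bar\alpha_i$ of the same signs.

In nonlinear programming the $v_i$ are constraint gradients and the $\alpha_i$ are approximate multipliers. Haeser [8, Theorem 2.1] added the estimate $|\bar\alpha_i|\le2^{m-1}|\alpha_i|$, so that multipliers tending to zero still do so after the reduction. This gives complementarity in his convergence results for interior point methods. His proof removes one dependence at a time, at most doubling each coefficient. It therefore gives $2^{m-r}$ for vectors of rank $r$.

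Any finite constant suffices for those convergence results. Here we ask for the best constant, and for its dependence on the number $k$ of vectors kept and on the way the vectors are presented. Unless stated otherwise,
$$1\le r\le k<m,\qquad d=m-r,\qquad b=k-r+1 .$$

The closest earlier result is due to Bogdanov and Chelnokov [2]. Let $f_{m,r}(a)$ be the least $f$ such that, among any $m$ nonnegative vectors in $\mathbb R^r$, one can choose at most $f$ whose sum is coordinatewise at least $a$ times the total. For $p/q\in(0,1]$ in lowest terms they proved
$$f_{m,r}(p/q)\le r+\left\lfloor\frac{pm-r}{q}\right\rfloor , \tag{2}$$
with equality if $p<q$ and $m\ge(q-1)(r-1)$. For smaller $m$ this bound need not be sharp.

Recently, Bělík, Chan and Narayan [1] studied streaming versions of the elimination argument for compressing quadrature rules. These hold a buffer of vectors and need a rule for choosing the direction of each elimination. The example rule given in [1] is the one in Haeser's proof. We know of no earlier lower bound on coefficient growth that is specific to streaming and covers all such rules.

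In Section 2 we find the optimal constant for all $m,r,k$. The upper bound is a form of (2) for exact representations and arbitrary vectors. The main new point is a matching example for every choice of parameters. It also determines $f_{m,r}(a)$ for all $m\ge r$ and all real $a\in(0,1]$.

In Section 3 we prove lower bounds for all deterministic one-pass methods. For $k=r$, their optimal constant is exactly $2^{m-r}$ if $r>2^{m-r}$, and it is always within $\log_2m+4$ of $\min\{2^{m-r},m\}$. For $k>r$ and large $r$ it is exponential in $d/b$, although we do not determine the base. In Section 4 we show that, for $k=r$ and inputs fixed in advance, randomization removes the whole exponential loss.

## 2 Carathéodory's lemma with $k$ vectors

Define
$$\Gamma(m,r,k)=\min_{p\in\{1,\dots,b\}}\ \frac1p\left\lceil\frac{pm-r+1}{b}\right\rceil . \tag{3}$$

**Theorem 2.1.** *If the vectors in* (1) *have rank $r$, then there exist $I\subset\{1,\dots,m\}$ and scalars $\bar\alpha_i$, $i\in I$, such that*

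*(i) $x=\sum_{i\in I}\bar\alpha_iv_i$;*

*(ii) $\alpha_i\bar\alpha_i>0$ for every $i\in I$;*

*(iii) $|I|\le\operatorname{rank}\{v_i\}_{i\in I}+k-r$, and hence $|I|\le k$;*

*(iv) $|\bar\alpha_i|\le\Gamma(m,r,k)\,|\alpha_i|$ for every $i\in I$.*

*For every $m,r,k$, the constant in (iv) is the smallest possible, even if (ii) is dropped and (iii) is weakened to $|I|\le k$.*

For $k=r$, item (iii) says that the retained vectors are linearly independent.

From now on we write $u_i=\alpha_iv_i$ and $\bar\alpha_i=\lambda_i\alpha_i$. A *representation* of $x=\sum u_i$ is a vector $\lambda\ge0$ with $\sum\lambda_iu_i=x$, and its *growth* is $\max_i\lambda_i$. For a set $S$ of indices, let
$$K(S)=\Big\{z\in\mathbb R^m:\ \sum z_iu_i=0,\ \ z_i=0\text{ for }i\notin S\Big\},$$
and let $\nu(S)=\dim K(S)=|S|-\operatorname{rank}\{u_i\}_{i\in S}$.

We need two lemmas. The first has the same numerical form as (2). The induction in [2] uses nonnegativity of the vectors and yields domination rather than equality, so we give a different proof. For $p=1$, the idea of writing a point as an average of points in low-dimensional faces appears, in a stronger form, in the work of Dobbins [5] and Dobbins and Frick [6].

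**Lemma 2.2.** *Let $u_1,\dots,u_m$ have rank $r\ge0$, and let $1\le p\le q$ be integers. Then $x=\sum u_i$ has a representation with growth at most $q/p$ whose support $I$ satisfies $\nu(I)\le\lfloor(pm-r)/q\rfloor$.*

**Proof.** Consider the polytope of all $(y^1,\dots,y^q)\in([0,1]^m)^q$ such that
$$\sum_{s=1}^q y_i^s=p\quad\text{for every }i,\qquad \sum_{i=1}^m y_i^su_i=\frac pq\,x\quad\text{for every }s .$$
It contains the point with all entries equal to $p/q$. Take a vertex, and put
$$F_s=\{i:0<y_i^s<1\},\qquad O_s=\{i:y_i^s=1\},\qquad F=\bigcup_sF_s .$$
Let $\rho$ be the rank of $\{u_i\}_{i\in F}$.

The map $(z^1,\dots,z^q)\mapsto\sum_s z^s$ from $K(F_1)\times\dots\times K(F_q)$ to $K(F)$ is injective. Otherwise, a small multiple of a nonzero element of its kernel could be both added to and subtracted from the vertex without leaving the polytope. Hence
$$\sum_s\nu(F_s)\le|F|-\rho .$$
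An index in $F$ lies in at most $p-1$ of the sets $O_s$, and any other index lies in exactly $p$ of them. Hence
$$\sum_s|O_s|\le pm-|F| .$$

Choose a set $B$ of $r-\rho$ indices outside $F$ whose vectors are linearly independent modulo the span of $\{u_i\}_{i\in F}$. Then
$$\nu(F_s\cup O_s)\le\nu(F_s)+|O_s|-|O_s\cap B| .$$
Summing over $s$ gives
$$\sum_s\nu(F_s\cup O_s)\le pm-\rho-p(r-\rho)\le pm-r .$$
Take $\lambda=(q/p)y^s$, where $s$ minimizes $\nu(F_s\cup O_s)$. □

The second lemma supplies the examples. It applies the classical Stern–Brocot mediant construction to a list, one pair at a time.

**Lemma 2.3.** *Let $m,r,b$ be any integers with $1\le r\le m$ and $1\le b\le m$. There are coprime integers $p,q$ with $1\le p\le\min\{q,b\}$, and integers $m_t\ge1$, $b_t\ge0$ for $t=1,\dots,r$, such that*
$$\sum_t m_t=m,\qquad \sum_t b_t=b,\qquad pm_t\ge qb_t\ \text{ for every }t,\qquad pm-r<qb .$$

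**Proof.** Start with a list of $m-b$ copies of $L=(1,0)$ and $b$ copies of $R=(1,1)$. Write $R=(q,p)$ and $\delta(y,z)=py-qz$. We shorten the list while keeping these properties:

- its sum is $(m,b)$;
- every entry is $L$, $L+R$ or $R$, and at least one entry is $R$;
- $\delta(L)=1$.

Suppose that the list has more than $r$ entries, not all equal to $R$. If $L$ does not occur, rename $L+R$ as $L$. Now both $L$ and $R$ occur, and we replace one copy of each by the single entry $L+R$. If no copy of $R$ remains, rename $L+R$ as $R$. Both renamings preserve the determinant $\delta(L)$, so the three properties persist.

The process stops when there are $r$ entries or when all entries equal $R$. In the second case, add entries together until $r$ remain. Call the final entries $(m_t,b_t)$.

In both cases $\delta(m_t,b_t)\in\{0,1\}$ for every $t$, and the value $0$ occurs. Thus $pm_t\ge qb_t$, and summing gives $pm-qb\le r-1$. The equality $\delta(L)=1$ shows that $p$ and $q$ are coprime. The inequalities $1\le p\le q$ hold throughout. Finally, $p\le b$ because some entry is a positive integer multiple of $R$. □

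**Proof of Theorem 2.1.** Let $p$ attain the minimum in (3), and put $q=\lceil(pm-r+1)/b\rceil$. Since
$$pm-r+1\ge p(d+1)\quad\text{and}\quad b\le d, \tag{4}$$
we have $q\ge p$. Also $\lfloor(pm-r)/q\rfloor\le b-1=k-r$. Lemma 2.2 gives (i)–(iv).

For optimality, take instead $p,q,m_t,b_t$ from Lemma 2.3. Then $q\ge\lceil(pm-r+1)/b\rceil$, so $q/p\ge\Gamma(m,r,k)$. Let the family consist of $m_t$ copies of the unit vector $e_t\in\mathbb R^r$, for $t=1,\dots,r$, with all $\alpha_i=1$.

Suppose that (i) holds and $|I|\le k$. Since $k<\sum_t(b_t+1)$, for some $t$ the set $I$ contains at most $b_t$ copies of $e_t$. Their coefficients add up to $m_t>0$. Thus $b_t\ge1$, and one of these coefficients is at least
$$m_t/b_t\ge q/p\ge\Gamma(m,r,k). \qquad\square$$

By (4), we always have
$$\Gamma(m,r,k)\ge(d+1)/b. \tag{5}$$
When $k\le2r-1$, the formula simplifies to
$$\Gamma(m,r,k)=1+\lfloor d/b\rfloor . \tag{6}$$
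Indeed, the right-hand side $c$ is the term $p=1$ of (3). Since $m-cb\ge r-b\ge0$, we have $pm-r\ge(pc-1)b$ for every $p$, so no term is smaller than $c$. In particular, $\Gamma(m,r,r)=m-r+1$.

For larger $k$, the terms with $p>1$ matter and the extremal multiplicities can be very unequal. For example, $\Gamma(20,3,9)=14/5$, attained by three unit vectors repeated $14$, $3$ and $3$ times.

The same examples remove the restrictions in the theorem of Bogdanov and Chelnokov.

**Corollary 2.4.** *For all $m\ge r\ge1$ and all real $a\in(0,1]$,*
$$f_{m,r}(a)=\max_{m_1+\dots+m_r=m}\ \sum_{t=1}^r\lceil am_t\rceil=r+\min_{a\le p/q\le1}\left\lfloor\frac{pm-r}{q}\right\rfloor ,$$
*where the $m_t$ are positive integers and $p/q$ is in lowest terms.*

**Proof.** Let $j$ be the minimum on the right, so that $0\le j\le m-r$. Since $f_{m,r}$ is nondecreasing, (2) gives $f_{m,r}(a)\le r+j$. Repeated unit vectors show that $f_{m,r}(a)$ is at least the middle expression.

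It remains to show that this expression is at least $r+j$. This is clear if $j=0$. Otherwise, apply Lemma 2.3 with $b=j$. Since $\lfloor(pm-r)/q\rfloor<j$, the definition of $j$ forces $p/q<a$. Hence $am_t>b_t$ for every $t$, and $\sum_t\lceil am_t\rceil\ge r+j$. □

For instance, $f_{2r,r}(2/5)=r+\lfloor r/2\rfloor$, whereas (2) with $p/q=2/5$ gives $r+\lfloor3r/5\rfloor$.

The extremal combinations already occur in the internal penalty method considered in [8]. Minimize $-\sum_t m_tx_t$ subject to $x_t\le0$, with the $t$-th constraint listed $m_t$ times. This problem satisfies the Mangasarian–Fromovitz condition. For $\tau>0$, the penalized function $-\sum_t m_tx_t-\tau\sum_t m_t/x_t$ is minimized over $x<0$ at $x_t=-\sqrt\tau$. All multiplier estimates $\tau/x_t^2$ equal $1$, which is the combination used in the proof of Theorem 2.1.

## 3 One-pass methods

Lemma 2.2 uses all vectors at once. The elimination argument of [8] does not need to, since it can remove each dependence as soon as it appears. We now consider all methods that work in this way.

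**Definition 3.1.** A *one-pass method with storage $k$* reads $u_1,\dots,u_m$ in order. Starting from $I_0=\emptyset$, after reading $u_t$ it chooses a set $I_t\subset I_{t-1}\cup\{t\}$ with $|I_t|\le k$, and a representation of $u_1+\dots+u_t$ supported in $I_t$. Its growth is that of its last representation. The method is *deterministic* if its choices depend only on $m,r,k$ and the vectors already read.

Let $\Gamma_1(m,r,k)$ be the infimum, over deterministic methods, of the supremum of the growth over sequences of $m$ vectors of rank $r$.

A method may use unlimited computation and may recompute all its coefficients at each step. It cannot use a dropped vector again. For vectors in $\mathbb R^r$, the definition covers the streaming algorithm of [1] with a window of $k+1$ vectors and any rule that depends only on the data read so far.

**Theorem 3.2.** *For all $1\le r\le k<m$,*
$$\min\Big\{2^{\lfloor d/b\rfloor},\ \frac mb-\log_2\frac mb-4\Big\}\ \le\ \Gamma_1(m,r,k)\ \le\ \min\Big\{4^{d/b},\ \frac mb\Big\}.$$
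*Moreover, $\Gamma_1(m,r,r)\le2^{m-r}$, with equality whenever $r>2^{m-r}$.*

**Proof.** *Upper bounds.* In both of the following methods, a new vector enters with coefficient $1$, and vectors with coefficient $0$ are dropped.

The first method waits until it has $k+1=r+b$ terms $\lambda_iu_i$. It then applies Lemma 2.2 to these terms with $p=1$ and $q=2$. If their rank is $r'\le r$, the number that remain is at most
$$r'+\lfloor(r+b-r')/2\rfloor\le r+\lfloor b/2\rfloor .$$
The first reduction happens no earlier than step $r+b$, and consecutive reductions are at least $\lceil b/2\rceil$ steps apart. So there are at most $d/\lceil b/2\rceil$ reductions, each of which at most doubles the coefficients. The growth is at most $4^{d/b}$, and at most $2^d$ if $b=1$.

The second method minimizes $\sum\lambda_i$ at every step, over the representations on the available vectors with $\lambda_i\le m/b$, and takes an optimal vertex. By induction this problem is feasible, and its value at step $t$ is at most $t\le m$.

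At a vertex, the vectors with $0<\lambda_i<m/b$ are linearly independent. If at most $b-1$ coefficients equal $m/b$, the support therefore has at most $r+b-1=k$ elements. Otherwise, $b$ such coefficients exhaust the sum, and the support has $b\le k$ elements.

*Lower bound.* If $r<2b$, then Theorem 2.1 and (5) give $\Gamma_1\ge(d+1)/b>m/b-2$, which suffices. Assume $r\ge2b$, and put
$$T=\lfloor d/b\rfloor,\qquad N=\min\{2^T,\ \lfloor r/b\rfloor-1\}\ge1 .$$
We will prove
$$\Gamma_1(m,r,k)\ge N+T-\lceil\log_2N\rceil . \tag{7}$$
If $N=2^T$, the right-hand side equals $2^T$. This includes the case $b=1$, $r>2^d$. Otherwise, it exceeds $(r/b-2)+(d/b-1)-(\log_2(m/b)+1)$. So (7) implies the remaining assertions.

Fix a deterministic method and $\varepsilon\in(0,1)$. We construct the input by following the method's choices. First send the $r$ unit vectors of $\mathbb R^r$, all of which must be kept. Select $b$ disjoint blocks of $N+1$ coordinates. Each later nonzero vector will be supported in one block, so representations can be examined block by block.

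Consider one block, with unit vectors $e_0,\dots,e_N$. Call it *closed* if the method holds exactly $N+1$ of the vectors sent to it. We send a new vector to a block only when it is closed. Write
$$e=e_1+\dots+e_N,\qquad w_A=(1-\varepsilon)\frac N{|A|}\sum_{i\in A}e_i\quad\text{for }\emptyset\ne A\subset\{1,\dots,N\}.$$

In a first phase we maintain the following property. Whenever the block is closed, the method holds $e_1,\dots,e_N$ and one vector $u$ with positive $e_0$-coordinate, and the sum of all vectors sent to the block is
$$y=\tau u+\varepsilon e+w_A,\qquad\tau>0 . \tag{8}$$
Initially this holds with $u=e_0$, $\tau=1$ and $A=\{1,\dots,N\}$.

If $|A|\ge2$, split $A$ into sets $A'$ and $A''$ whose sizes differ by at most one. Put $\kappa=|A''|/|A'|$ and send
$$v=\kappa\tau u+w_{A'}-w_A .$$
Every expression of $y+v$ in terms of $u,v,e_1,\dots,e_N$ has the form
$$(1+\kappa z)\tau u+(1-z)v+\varepsilon e+\big[w_A+z(w_{A'}-w_A)\big],\qquad z\in\mathbb R .$$
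Nonnegativity forces $-1/\kappa\le z\le1$. On this interval the bracket runs along the segment from $w_{A''}$ to $w_{A'}$. Thus each of $e_1,\dots,e_N$ has coefficient at least $\varepsilon$ and cannot be dropped. The vectors $u$ and $v$ cannot both be dropped either.

Dropping $v$ forces $z=1$, which restores (8) with $A'$. Dropping $u$ forces $z=-1/\kappa$, which restores (8) with $A''$ and with $v$ in place of $u$.

After at most $\lceil\log_2N\rceil\le T$ such rounds, $A$ is a singleton $\{i\}$, and the coefficient of $e_i$ is at least $(1-\varepsilon)N$. In the second phase we send copies of $e_i$. The block can then be closed only by dropping one of the two copies held, and each round adds $1$ to the coefficient of the remaining copy. Consequently, a block that is closed after $T$ rounds has a unique representation, with a coefficient of at least
$$(1-\varepsilon)N+T-\lceil\log_2N\rceil . \tag{9}$$

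It remains to schedule the blocks. The method always holds $N+1$ or $N+2$ vectors of each block, as well as all unit vectors outside the blocks. Since it holds at most $r+b-1$ vectors, some block is closed after every step.

Keep sending vectors to closed blocks until some block is closed after $T$ rounds. No block receives more than $T$ new vectors, so this takes at most $bT\le d$ steps. Complete the input with zero vectors. The coefficient bounded in (9) can no longer change, and letting $\varepsilon\to0$ proves (7). □

By (6), when $r$ is large in terms of $d$, reading the vectors in one pass raises the optimal constant from $\Gamma=1+\lfloor d/b\rfloor$ to at least $2^{\Gamma-1}$.

One might expect $2^{d/b}$ to be the correct rate for every $b$, as it is for $b=1$. The next example shows that this is false, since $(1+1/b)^b>2$ for $b\ge2$.

**Proposition 3.3.** *If $r>(b+1)^{m-k}$, then $\Gamma_1(m,r,k)\ge(1+1/b)^{m-k}$.*

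**Proof.** Put $T=m-k$ and $c=1+1/b$. Fix a deterministic method and $\varepsilon\in(0,1)$. Let $e_0,\dots,e_{r-1}$ be the unit vectors of $\mathbb R^r$, let $E$ be the span of $e_1,\dots,e_{r-1}$, and let $e=e_1+\dots+e_{r-1}$.

We first send $e_1,\dots,e_{r-1}$. Every other vector held by the method will occupy one of $b$ slots, which may also contain dropped vectors. We maintain the following property: the current sum $x$ is not in $E$, and the vector in slot $s$ is a positive multiple of
$$x-\varepsilon e-(1-\varepsilon)h_s,\qquad h_s\in E,\quad h_s\ge0 . \tag{10}$$
In any representation of $x$, the weights $\mu_s$ on the vectors (10) add up to $1$, as the $e_0$-coordinate shows. The coefficients of $e_1,\dots,e_{r-1}$ are then the coordinates of
$$\varepsilon e+(1-\varepsilon)\sum_s\mu_sh_s . \tag{11}$$

In each round we choose $g\in E$, send
$$v=\tfrac1b(x-\varepsilon e)-(1-\varepsilon)g,$$
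and place $v$ in an extra slot $0$. Multiply the vectors (10) by $c$, and $v$ by $b+1$. The results have the form (10) for the new sum $x+v$, with
$$h'_0=bg,\qquad h'_s=ch_s-g\quad(s=1,\dots,b). \tag{12}$$
If these vectors are nonnegative, (11) shows that none of $e_1,\dots,e_{r-1}$ can be dropped. Since $k=r-1+b$, some slot $s\in\{0,\dots,b\}$ contains a vector that is not kept. Call the least such $s$ the *move* of the round. Remove the vector in that slot and, if $s\ne0$, transfer $v$ to it.

For every word $\sigma\in\{0,\dots,b\}^T$ we now define, backwards, tuples $H^t\in\mathbb R^b_+$ and numbers $g^t$. Let $H^T=(c^T,\dots,c^T)$. Given $H^t$, let $(H'_0,\dots,H'_b)$ be the tuple with $H'_{\sigma_t}=0$ that becomes $H^t$ under the move $\sigma_t$. Set
$$g^t=H'_0/b,\qquad H^{t-1}_s=(H'_s+g^t)/c\quad(s=1,\dots,b).$$
This inverts (12), preserves nonnegativity, and divides the sum of the entries by $c$. Hence the entries of $H^0$ add up to $b$.

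Assign a word to each coordinate of $E$, using every word at least once. Define the initial $h_s$ coordinatewise by the corresponding $H^0_s$, so that $\sum_s h_s=be$. Fill the slots by sending
$$\tfrac1b\big(e_0+(1-\varepsilon)(e-h_s)\big),\qquad s=1,\dots,b .$$
We have now sent $k$ vectors of rank $r$. Their sum is $e_0+e$, and (10) holds.

In round $t=1,\dots,T$, give a coordinate of $g$ the value $g^t$ of its word if that word agrees with the first $t-1$ moves, and the value $0$ otherwise. In both cases the corresponding coordinates in (12) are nonnegative.

At the end, some coordinate has a word that agrees with all $T$ moves. This coordinate equals $c^T$ in every $h_s$. By (11), the growth is at least $(1-\varepsilon)c^T$. Let $\varepsilon\to0$. □

For $b\ge2$ and unrestricted rank, the base of the exponential in $d/b$ thus lies between $(1+1/b)^b$ and $4$. We leave its exact value open.

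## 4 Randomized elimination method

An elimination step moves the coefficients along a line until one of them vanishes, and there are at most two directions to choose from. Haeser's proof takes the shorter step. Theorem 3.2 shows that no deterministic one-pass choice has a better guarantee when $r>2^{m-r}$.

We now choose the direction so that the expected displacement is zero whenever both directions are available. This device is borrowed from the cube method of Deville and Tillé [4].

**Algorithm 4.1.** *Set $I=\emptyset$. For $t=1,\dots,m$, perform the following steps.*

*Step 1:* **Reading.** *Add $t$ to $I$ and set $\lambda_t=1$. If $\{u_i\}_{i\in I}$ is linearly independent, go to the next $t$.*

*Step 2:* **Direction.** *Find $\beta\in K(I)$ with a positive entry, and let*
$$\gamma_+=\min\{\lambda_i/\beta_i:\beta_i>0\}.$$
*If $\beta\ge0$, set $\gamma=\gamma_+$. Otherwise, let*
$$\gamma_-=\max\{\lambda_i/\beta_i:\beta_i<0\},$$
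*and set $\gamma=\gamma_+$ with probability $-\gamma_-/(\gamma_+-\gamma_-)$, and $\gamma=\gamma_-$ with the remaining probability.*

*Step 3:* **Update.** *Replace $\lambda$ by $\lambda-\gamma\beta$, and remove from $I$ the indices with $\lambda_i=0$.*

The analysis uses a trace inequality of the type due to Fan and Hoffman [7]. See Lavi [9] for its history and a recent refinement.

**Proposition 4.2.** *For every sequence $u_1,\dots,u_m$ of rank $r$ fixed in advance, Algorithm 4.1 is a one-pass method with storage $r$. It returns a representation with linearly independent support, and*
$$\mathbb E\,\max_i\lambda_i\le m-r+1 .$$
*No randomized method with storage $r$ has a smaller worst-case expected growth.*

**Proof.** Suppose that the stored vectors are linearly independent before Step 1. Then $\dim K(I)\le1$ after it. Step 3 preserves the represented vector and nonnegativity, and removes an index with $\beta_i\ne0$. It therefore restores linear independence.

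In Step 2, either $\gamma$ has conditional mean zero or $\gamma\beta\ge0$. Each coefficient starts at $1$, so the final coefficients satisfy $\mathbb E\lambda_i\le1$.

The algorithm has finitely many outcomes $\lambda^1,\dots,\lambda^M$, with probabilities $\pi_1,\dots,\pi_M$. Let $i(s)$ be the index of a largest entry of $\lambda^s$, and define the $M\times M$ matrix
$$S_{st}=\pi_t\,\lambda^t_{i(s)} .$$
Its entries are nonnegative and its row sums are at most $1$. So all its eigenvalues have modulus at most $1$.

Every outcome belongs to $(1,\dots,1)+K(\{1,\dots,m\})$. The outcomes thus span a space of dimension at most $m-r+1$, and $\operatorname{rank}S\le m-r+1$. Since $S$ has at most $\operatorname{rank}S$ nonzero eigenvalues, counted with multiplicity,
$$\mathbb E\,\max_i\lambda_i=\operatorname{tr}S\le m-r+1 .$$

For the last assertion, take the example of Theorem 2.1 with $k=r$. By (6), every representation on at most $r$ of its vectors has growth at least $m-r+1$. □

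The input must be fixed in advance. If it may react to the random choices, the proof of Theorem 3.2 applies to each run, and forces growth arbitrarily close to $2^{m-r}$ when $r>2^{m-r}$.
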